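\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Tight Oracle Complexity of Coupled Composite Optimization With and Without a Cross-Lipschitz Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
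\maketitle

\begin{abstract}
We study the minimization of $f(x)+g(Ay)+H(x,y)$, where $f$ is convex, $g$ is $\rho$-weakly convex, both are accessed through proximal operators, and each partial gradient of $H$ is Lipschitz in its own block, with constants $L_{11}$ and $L_{22}$. Long, Zeng, Li, Dao and Peng obtained an $\mathcal O(\eps^{-3})$ bound assuming in addition a cross-Lipschitz constant $L_{12}$. Their stationarity measure uses a gradient mapping with parameter $\lambda$ in $x$ and the subdifferential in $y$. We determine the role of $L_{12}$ and $\lambda$. Let $A=I$, let $\rho\le L:=L_{11}+L_{22}$, let the initial gap be at most $\Delta$, and let $H$ be $L_H$-Lipschitz with $L_H^2\ge L\Delta$. For small $\eps$, the dimension-free oracle complexity of deterministic and of randomized algorithms is
\[
\Theta\Big(\frac{\Delta}{\eps^{2}}\Big(L+\min\Big\{L_{12},\ \frac1\lambda,\ \sqrt{L_{11}L_{22}}\,\ln\frac{L_H}{\eps}\Big\}\Big)\Big).
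\]
Here $L_{12}$ and $L_H$ may be infinite, and $\lambda=0$ means that the subdifferential is used in both blocks. In particular, for Lipschitz $H$ and $\lambda=0$, dropping the cross condition raises the complexity from $\Theta(\eps^{-2})$ to $\Theta(\eps^{-2}\ln(1/\eps))$. The upper bound extends to every surjective $A$, with a factor equal to its squared condition number.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the two-block problem
\begin{equation}\label{eq:P}
\min_{(x,y)\in\R^n\times\R^m}\ \cL(x,y)=f(x)+g(Ay)+H(x,y),
\end{equation}
in which $f$ is convex, $g$ is $\rho$-weakly convex, $A:\R^m\to\R^d$ is linear and surjective, and $H$ is continuously differentiable. Long, Zeng, Li, Dao and Peng \cite{LZ} treat \eqref{eq:P} by a variable smoothing alternating proximal gradient (VsaPG) method, which extends the scheme of B\"ohm and Wright \cite{BW}. They assume that $g$ is Lipschitz and impose three conditions on $H$. The maps $\nabla_xH(\cdot,y)$ and $\nabla_yH(x,\cdot)$ are Lipschitz with constants $L_{11}$ and $L_{22}$, and $\nabla_xH(x,\cdot)$ is Lipschitz with a \emph{cross constant} $L_{12}$. They measure stationarity by
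\begin{equation}\label{eq:R}
\cR_\lambda(x,y)=\frac1\lambda\big\|x-\prox_{\lambda f}(x-\lambda\nabla_xH(x,y))\big\|+\dist\big(-\nabla_yH(x,y),A^*\partial g(Ay)\big),
\end{equation}
where $\lambda$ is the current step size in $x$ and may decay like $k^{-\theta}$. Their best complexity bound is $\mathcal O(\eps^{-3})$, at $\theta=1/3$.

Some form of the cross condition is customary for alternating methods. The convergence theory of PALM \cite{BST} and of its inertial variant \cite{PS} asks that the whole gradient $\nabla H$ be Lipschitz on bounded sets, although only the two diagonal constants enter the step sizes. When $\nabla H$ is globally Lipschitz, bounds of order $\eps^{-2}$ are standard for proximal block methods and for ADMM; see, e.g., \cite{JL}. For convex problems, alternating methods can be insensitive to the smoothness of a block that is minimized exactly \cite{Be15,DO}.

On the side of lower bounds, Carmon et al.\ \cite{CD} showed that order $\eps^{-2}$ gradient calls are needed for smooth problems, even with randomization. Liu, Lin and Xu \cite{LLX} and Zhu et al.\ \cite{ZC} added the condition number of a linear operator, for linear-span methods. Closest to our work, Hamaguchi, Marumo and Takeda \cite{HMT} recently proved that deterministic methods need order $\eps^{-2}$ proximal calls even when the smooth term is a known quadratic, and that no uniform bound exists if its curvature is unrestricted. All of these results are expressed through the Lipschitz constant of the full gradient. They do not say what happens when only $L_{11}$ and $L_{22}$ are controlled.

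We ask how far the rate, the cross condition and the measure \eqref{eq:R} of \cite{LZ} can be improved together. Let $\cR_0$ be the measure that uses the subdifferential in both blocks, let $L_H\in(0,+\infty]$ be a Lipschitz constant of $H$ itself, and put
\begin{equation}\label{eq:K}
L:=L_{11}+L_{22},\qquad \ell:=\sqrt{L_{11}L_{22}},\qquad K:=\min\Big\{L_{12},\ \frac1\lambda,\ \ell\ln\Big(2+\frac{L_H}{\eps}\Big)\Big\}.
\end{equation}
Our main result, Theorem~\ref{t:main}, says that $\Theta((L+K)\Delta\eps^{-2})$ oracle calls are necessary and sufficient to reach $\cR_\lambda\le\eps$ from initial gap $\Delta$. It assumes $A=I$, $\rho\le L$, $L\Delta\le L_H^2$ and $\eps^2\le c_0L\Delta$ for an absolute constant $c_0$. The lower bound covers randomized algorithms, in a dimension that grows with $1/\eps$. In this setting there are three consequences.
\begin{enumerate}[(a)]
\item For fixed $\lambda>0$ the complexity is $\Theta(\eps^{-2})$. Neither the cross condition nor Lipschitz continuity of $g$ is needed.
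\item For $\lambda=k^{-\theta}$ with $\theta\in(0,1)$, the best residual after $k$ calls that can be guaranteed independently of $L_{12}$ and $L_H$ has order $k^{-(1-\theta)/2}$. For $\lambda=0$ there is no such guarantee.
\item For $\lambda=0$, $L_H<+\infty$ and no cross condition, the complexity is $\Theta(\eps^{-2}\ln(1/\eps))$. The logarithm is necessary even if $f$ and $g$ are convex and $L_H$-Lipschitz.
\end{enumerate}
The upper bound holds for every surjective $A$, with a factor equal to its squared condition number. We also show that every individual problem satisfying just the two diagonal conditions is solved in $\mathcal O(\eps^{-2}\ln(1/\eps))$ iterations as $\eps\to0$.

The main contribution is the lower bound in (c). Its source is a classical fact: bounded pure second derivatives allow a logarithmically large mixed derivative, as in $xy\ln(x^2+y^2)$; see \cite{Kr,Zy} for the associated function spaces. The difficulty is that such a mixed derivative is large only on a tiny set, whereas an algorithm must be held back along a long path. We resolve this by dividing the path into short episodes and moving the large mixed derivative from one episode to the next.

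Several ingredients are borrowed. The links of our chains and the use of random directions follow \cite{CD}, and the division of links between two functions follows \cite{SH,WS}. A quadratic that cancels the curvature of a proximable term appears in \cite{HMT}. Chains nested in a slower chain were used for minimax problems in \cite{LT}, and our gates resemble the smooth progress indicators of \cite{AC}.

Section~\ref{sec:prelim} fixes notation and recalls two tools. Section~\ref{sec:stat} states the assumptions and estimates the cross variation of $\nabla H$. Section~\ref{sec:alg} gives the algorithm and its complexity, and Section~\ref{sec:lower} proves the matching lower bound.

\section{Preliminaries}\label{sec:prelim}

All spaces are finite-dimensional and Euclidean, and matrices carry the operator norm. We use the conventions $1/0=+\infty$ and $\dist(z,\varnothing)=+\infty$. A proper lower semicontinuous function $F$ is \emph{$\rho$-weakly convex} if $F+\frac\rho2\|\cdot\|^2$ is convex. Its subgradients $s\in\partial F(z)$ then satisfy
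\begin{equation}\label{eq:wc}
F(z')\ge F(z)+\langle s,z'-z\rangle-\tfrac\rho2\|z'-z\|^2\quad\text{for all }z'.
\end{equation}
For $0<t<1/\rho$, the point $z=\prox_{tF}(v)$ is the unique minimizer of $F+\frac1{2t}\|\cdot-v\|^2$, and $(v-z)/t\in\partial F(z)$. We set $\prox_{0F}(v):=v$.

Let $\sigma>0$ be the smallest singular value of the surjective map $A$, and define
\[
\kappa:=\|A\|/\sigma,\qquad A^\dagger:=A^*(AA^*)^{-1},\qquad P:=I-A^\dagger A,\qquad W:=\sigma^{-2}A^*A+P.
\]
Then $I\preceq W\preceq\kappa^2I$. We write $\|y\|_W^2:=\langle Wy,y\rangle$.

\begin{lemma}[see {\cite[Lemma 5.7]{Be17}}]\label{l:descent}
If $\nabla F$ is $\beta$-Lipschitz, then
$|F(z')-F(z)-\langle\nabla F(z),z'-z\rangle|\le\frac\beta2\|z'-z\|^2$ for all $z,z'$.
In particular, $\|\nabla F(z)\|^2\le2\beta(F(z)-\inf F)$.
\end{lemma}

The next lemma concerns the Pasch--Hausdorff envelope. We use it to make the hard instances Lipschitz.

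\begin{lemma}\label{l:env}
Let $F$ be strongly convex with a $\beta$-Lipschitz gradient, and let $M>0$. Put
$F^M(x):=\min_p\{F(p)+M\|x-p\|\}$, and let $p(x)$ be the unique minimizer.
\begin{enumerate}[(i)]
\item $F^M$ is convex and $M$-Lipschitz, and $F^M\le F$. Its gradient $\nabla F^M(x)=\nabla F(p(x))$ is $\beta$-Lipschitz. If $\|\nabla F^M(x)\|<M$, then $p(x)=x$.
\item Let $t\ge0$ and $x=\prox_{tF^M}(v)$. Let $\tilde F$ be another function satisfying the hypotheses and equal to $F$ near $p(x)$. Then $x=\prox_{t\tilde F^M}(v)$, and $F^M$ and $\tilde F^M$ have the same value and gradient at $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first sentence is immediate. The subdifferential rule for exact infimal convolutions \cite{BC} gives
$\partial F^M(x)=\{\nabla F(p(x))\}\cap M\,\partial\|\cdot\|(x-p(x))$,
and this set is nonempty. This yields the formula for the gradient and the last claim. The conjugate of $F^M$ is $F^*$ plus the indicator of a ball. It is $\beta^{-1}$-strongly convex, so $\nabla F^M$ is $\beta$-Lipschitz.

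(ii) For $t>0$, the pair $(x,p(x))$ minimizes $F(p)+M\|x'-p\|+\frac1{2t}\|x'-v\|^2$ over $(x',p)$. It remains a local minimizer when $F$ is replaced by $\tilde F$, and hence a global one by convexity. For $t=0$, apply the same argument with $x'=v$ fixed. The values and gradients then agree by (i).
\end{proof}

\section{Approximate stationary points}\label{sec:stat}

For $\lambda>0$, let $r_\lambda(x,y)$ be the first term of \eqref{eq:R}, and let
$r_0(x,y):=\dist(-\nabla_xH(x,y),\partial f(x))$. For all $\lambda\ge0$ we then put
\[
\cR_\lambda(x,y):=r_\lambda(x,y)+\dist\big(-\nabla_yH(x,y),A^*\partial g(Ay)\big).
\]

\begin{definition}
A point $(x,y)$ is \emph{$(\eps,\lambda)$-stationary} for \eqref{eq:P} if $\cR_\lambda(x,y)\le\eps$.
\end{definition}

For $\lambda>0$ this is \cite[Definition 3.1]{LZ}. The quantity $\cR_0$ is within a factor $\sqrt2$ of $\dist(0,\partial\cL(x,y))$.

\begin{lemma}\label{l:measure}
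For convex $f$, the function $\lambda\mapsto r_\lambda(x,y)$ is nonincreasing on $[0,+\infty)$. If $\nabla f$ exists and is $\beta$-Lipschitz, then $r_0\le(1+\lambda\beta)r_\lambda$.
\end{lemma}
\begin{proof}
Monotonicity on $(0,+\infty)$ is \cite[Theorem 10.9]{Be17}. For $s\in\partial f(x)$ we have $x=\prox_{\lambda f}(x+\lambda s)$, so nonexpansiveness gives $r_\lambda\le r_0$. For the last claim, let $x^+=\prox_{\lambda f}(x-\lambda\nabla_xH(x,y))$. Then $\|\nabla f(x^+)+\nabla_xH(x,y)\|=r_\lambda$ and $\|x-x^+\|=\lambda r_\lambda$.
\end{proof}

\begin{assumption}\label{a:H}
The function $H$ is continuously differentiable. For all $x$ and $y$, the map $\nabla_xH(\cdot,y)$ is $L_{11}$-Lipschitz and $\nabla_yH(x,\cdot)$ is $L_{22}$-Lipschitz, where $L_{11},L_{22}\in(0,+\infty)$. Moreover, $\nabla_xH(x,\cdot)$ is $L_{12}$-Lipschitz and $H$ is $L_H$-Lipschitz, where $L_{12}\in[0,+\infty]$ and $L_H\in(0,+\infty]$. An infinite constant imposes no condition.
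\end{assumption}

\begin{assumption}\label{a:fg}
The functions $f$ and $g$ are proper and lower semicontinuous, $f$ is convex, $g$ is $\rho$-weakly convex, $A$ is surjective, and $\cL(0,0)-\inf\cL\le\Delta<+\infty$.
\end{assumption}

For a fixed base point $(x,y)$, the \emph{cross variation} is
\[
E(u):=\nabla_yH(x+u,y)-\nabla_yH(x,y).
\]
The following estimates are dimension-free versions of the classical dyadic argument for Zygmund functions \cite{Zy}.

\begin{lemma}\label{l:zyg}
Under Assumption~\ref{a:H}, for every base point, every $u$ and every integer $j\ge0$,
\[
\|E(u)-2^{-j}E(2^ju)\|\le2j\ell\|u\|.
\]
\end{lemma}
\begin{proof}
Let $S(y'):=H(x+2u,y')-2H(x+u,y')+H(x,y')$. Lemma~\ref{l:descent} in the first block gives $|S|\le L_{11}\|u\|^2$. Since $\nabla S$ is $4L_{22}$-Lipschitz, the same lemma gives $\|\nabla S\|^2\le16L_{11}L_{22}\|u\|^2$. As $\nabla S(y)=E(2u)-2E(u)$, we obtain
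$\|E(u)-\frac12E(2u)\|\le2\ell\|u\|$.
Apply this to $2^iu$, divide by $2^i$, and sum over $0\le i<j$.
\end{proof}

\begin{lemma}\label{l:cross}
Suppose that Assumption~\ref{a:H} holds, and let $\eps>0$.
\begin{enumerate}[(i)]
\item If $L_{12}<+\infty$, then $\|E(u)\|\le L_{12}\|u\|$.
\item If $L_H<+\infty$, then $\|E(u)\|\le15\ell\ln(2+L_H/\eps)\|u\|+\eps/4$.
\item In all cases there is a number $C_H$, depending on $H$, $L_{11}$ and $L_{22}$, such that
\[
\|E(u)\|\le(C_H+20\ell\log_2r)(\|u\|+5r^{-2})
\]
whenever $r\ge2$ and $\|x\|,\|y\|,\|u\|\le r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Integrating $\nabla_xH(\cdot,y+tv)-\nabla_xH(\cdot,y)$ along $[x,x+u]$ gives
\[
|H(x+u,y+tv)-H(x+u,y)-H(x,y+tv)+H(x,y)|\le tL_{12}\|u\|\|v\|.
\]
Divide by $t$ and let $t\downarrow0$.

(ii) We have $\|E\|\le2L_H$. Use Lemma~\ref{l:zyg} with $j=3+\lceil\log_2(2+L_H/\eps)\rceil$. Then $2^{1-j}L_H\le\eps/4$ and $2j\le10\log_2(2+L_H/\eps)\le15\ln(2+L_H/\eps)$.

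(iii) First apply Lemma~\ref{l:zyg} at the base point $(0,0)$, with $j=\lceil\log_2(1+\|x\|)\rceil$ and $u=2^{-j}x$. Since $\nabla_yH(\cdot,0)$ is bounded on the unit ball and $\nabla_yH(x,\cdot)$ is Lipschitz, there is $C_H$ such that, for all $(x,y)$,
\begin{equation}\label{eq:growth}
\|\nabla_yH(x,y)\|\le\big(C_H+2\ell\log_2(1+\|x\|)\big)(1+\|x\|+\|y\|).
\end{equation}
Now let $\|x\|,\|y\|,\|u\|\le r$ and $j=\lceil3\log_2r\rceil\le4\log_2r$. Then $r^3\le2^j<2r^3$ and $1+\|x+2^ju\|\le r^6$. By \eqref{eq:growth},
\[
2^{-j}\|E(2^ju)\|\le2^{-j}(C_H+12\ell\log_2r)(2+4r+2^j\|u\|)\le(C_H+12\ell\log_2r)(\|u\|+5r^{-2}).
\]
Lemma~\ref{l:zyg} adds at most $8\ell\|u\|\log_2r$.
\end{proof}

\section{Proposed algorithm and complexity analysis}\label{sec:alg}

Algorithm~\ref{alg} is a PALM iteration \cite{BST}. Its $y$-step is taken in the metric $W$, so that it costs one evaluation of $\prox_{\mu g}$. The step size is reduced only when a short step produces a large cross variation. Neither $L_{12}$ nor $L_H$ is an input.

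\begin{algorithm}[htb]
\caption{Alternating proximal gradient method with a cross test}\label{alg}
\textbf{Step 1.} Given $\eps>0$ and $\lambda\ge0$, let $(x^1,y^1)=(0,0)$, $c_1=L+\rho\sigma^2$ and $k=1$.

\textbf{Step 2.} With $\mu_k=\sigma^2/c_k$ and $p^k=\nabla_yH(x^k,y^k)$, compute
\begin{align*}
y^{k+1}&=A^\dagger\prox_{\mu_kg}\big(Ay^k-\mu_k(A^\dagger)^*p^k\big)+P(y^k-p^k/c_k),\\
x^{k+1}&=\prox_{f/c_k}\big(x^k-\nabla_xH(x^k,y^{k+1})/c_k\big),\\
d_k&=c_k\big(\|x^{k+1}-x^k\|^2+\|y^{k+1}-y^k\|_W^2\big)^{1/2},\\
e_k&=\|\nabla_yH(x^{k+1},y^{k+1})-\nabla_yH(x^k,y^{k+1})\|.
\end{align*}

\textbf{Step 3.} Apply the first of the following rules whose condition holds.
\begin{enumerate}[(a),nosep]
\item If $d_k>\eps/(8\kappa)$, set $c_{k+1}=c_k$.
\item If $\lambda c_k\ge1$, return $(x^k,y^{k+1})$.
\item If $e_k\le\eps/2$, return $(x^{k+1},y^{k+1})$.
\item Otherwise set $c_{k+1}=2c_k$.
\end{enumerate}

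\textbf{Step 4.} Increase $k$ by one and repeat from Step 2.
\end{algorithm}

Since $c_k>\rho\sigma^2$, we have $\mu_k<1/\rho$, and the iteration is well defined.

\begin{lemma}\label{l:step}
Under Assumptions~\ref{a:H} and \ref{a:fg}, each iteration satisfies
\[
\cL(x^{k+1},y^{k+1})\le\cL(x^k,y^k)-\frac{d_k^2}{2c_k}.
\]
Any point returned by Algorithm~\ref{alg} is $(\eps,\lambda)$-stationary.
\end{lemma}
\begin{proof}
Write $u=x^{k+1}-x^k$ and $v=y^{k+1}-y^k$. Since $AA^\dagger=I$ and $AP=0$, the point $Ay^{k+1}$ is the proximal point computed in Step 2. Hence
$s:=-Av/\mu_k-(A^\dagger)^*p^k\in\partial g(Ay^{k+1})$.
From $A^*(A^\dagger)^*=I-P$ and $Pv=-Pp^k/c_k$ we get the first of the relations
\begin{equation}\label{eq:opt}
A^*s+p^k=-c_kWv,\qquad -c_ku-\nabla_xH(x^k,y^{k+1})\in\partial f(x^{k+1}).
\end{equation}
The second is the optimality condition of the $x$-step. By \eqref{eq:wc}, Lemma~\ref{l:descent}, $\|Av\|\le\sigma\|v\|_W$ and $\|v\|\le\|v\|_W$,
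\begin{align*}
\cL(x^k,y^{k+1})&\le\cL(x^k,y^k)-\big(c_k-\tfrac12(\rho\sigma^2+L_{22})\big)\|v\|_W^2,\\
\cL(x^{k+1},y^{k+1})&\le\cL(x^k,y^{k+1})-\big(c_k-\tfrac12L_{11}\big)\|u\|^2.
\end{align*}
As $c_k\ge c_1$, the descent inequality follows.

By \eqref{eq:opt},
\[
\|A^*s+\nabla_yH(x^k,y^{k+1})\|\le\kappa c_k\|v\|_W+L_{22}\|v\|\le2\kappa d_k.
\]
In case (b), Lemma~\ref{l:measure} gives $r_\lambda(x^k,y^{k+1})\le r_{1/c_k}(x^k,y^{k+1})=c_k\|u\|\le d_k$. The output therefore has $\cR_\lambda\le3\kappa d_k\le\eps$. In case (c), \eqref{eq:opt} gives $r_0(x^{k+1},y^{k+1})\le(c_k+L_{11})\|u\|\le2d_k$. The output therefore has $\cR_\lambda\le\cR_0\le2d_k+2\kappa d_k+e_k\le\eps$.
\end{proof}

\begin{theorem}\label{t:upper}
Suppose that Assumptions~\ref{a:H} and \ref{a:fg} hold, and let $k_\eps$ be the number of iterations of Algorithm~\ref{alg}.
\begin{enumerate}[(i)]
\item If the number $K$ in \eqref{eq:K} is finite, then, with $\bar c=\max\{c_1,15K\}$,
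\begin{equation}\label{eq:count}
k_\eps\le1+\log_2\frac{\bar c}{c_1}+\frac{128\kappa^2\bar c\Delta}{\eps^2}.
\end{equation}
\item For every fixed problem, even if $\lambda=0$ and $L_{12}=L_H=+\infty$,
\[
\limsup_{\eps\downarrow0}\frac{k_\eps}{\eps^{-2}\ln(1/\eps)}\le C\kappa^2\ell\Delta,
\]
where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $c_k\le\bar c$ throughout. Then rule (d) is used at most $\log_2(\bar c/c_1)$ times. By Lemma~\ref{l:step}, each use of rule (a) lowers $\cL$ by at least $\eps^2/(128\kappa^2\bar c)$. So \eqref{eq:count} holds, and it remains to bound $c_k$.

Let rule (d) be used at iteration $k$. Then $c_k<1/\lambda$, $e_k>\eps/2$ and $\|x^{k+1}-x^k\|\le\eps/(8c_k)$. Consequently,
\begin{equation}\label{eq:double}
e_k\le K'\|x^{k+1}-x^k\|+\eps/4\quad\Longrightarrow\quad c_{k+1}=2c_k<K'.
\end{equation}

(i) By \eqref{eq:double} and Lemma~\ref{l:cross}(i)--(ii), each doubling results in
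\[
c_{k+1}\le\min\{2/\lambda,\ L_{12},\ 15\ell\ln(2+L_H/\eps)\}\le15K.
\]

(ii) The $k$th step has length at most $d_k/c_k$. Under rule (a) this is at most $(8\kappa/\eps)d_k^2/c_k$, so these steps have total length at most $16\kappa\Delta/\eps$. The other steps use distinct values of $c_k$, so their total length is at most $\eps/(4c_1)$. For small $\eps$, all iterates and steps thus have norm at most $r=\eps^{-2}$. Lemma~\ref{l:cross}(iii) then gives the premise of \eqref{eq:double} with $K'=C_H+40\ell\log_2(1/\eps)$, once $5K'\eps^4\le\eps/4$. Hence \eqref{eq:count} holds with $\bar c=\max\{c_1,K'\}$.
\end{proof}

\begin{remark}
Each iteration needs two new gradients of $H$ and one proximal evaluation for each of $f$ and $g$. Lipschitz continuity of $g$ is not used. The algorithm applies $A^\dagger$ at every iteration, whereas \cite[Theorem 4.1]{LZ} uses it only to form the output. We do not claim that the factor $\kappa^2$ is optimal.
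\end{remark}

\section{Lower complexity bound}\label{sec:lower}

In this section $A=I$. A \emph{call to $H$} returns its value and gradient at a chosen point. A \emph{call to $f$} with input $(t,v)$, $t\ge0$, returns $x=\prox_{tf}(v)$, $f(x)$ and $\partial f(x)$. Calls to $g$ are defined in the same way, with $t<1/\rho$. The hard instances will have convex $g$, and the lower bound holds with all $t\ge0$ allowed.

A randomized algorithm chooses each call, and finally its output, as a measurable function of a random seed and the earlier answers. There is no span condition and no bound on the queries.

\begin{definition}
Fix $L_{11},L_{22},L_{12},L_H,\rho,\Delta$ and $\lambda$. The \emph{complexity} $\cN(\eps)$ is the least $Q$ with the following property. In all dimensions, some randomized algorithm making at most $Q$ calls returns an $(\eps,\lambda)$-stationary point with probability at least $1/2$ on every problem satisfying Assumptions~\ref{a:H} and \ref{a:fg} with $A=I$.
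\end{definition}

\subsection{The hard instances}

We work first in units in which the accuracy and the cross constant have order one. The data are numbers $\alpha_1,\alpha_2\in(0,1]$, which will be the orders of the two diagonal constants, and positive integers $N$ and $J$. We put $\eta:=\sqrt{\alpha_1\alpha_2}$ and assume that
\begin{equation}\label{eq:NJ}
J=1\qquad\text{or}\qquad N\ge e^{10/\eta}.
\end{equation}
Note that $\min\{\alpha_1,\alpha_2\}\ge\eta^2\ge e^{-2/\eta}$.

There are $J$ episodes. Each is a chain of $2N$ hidden directions whose links are held alternately by $f$ and $g$. A strong quadratic makes these functions convex, and the chain can be traversed when a bilinear term in $H$ cancels most of that quadratic. Cutting off the bilinear term on a logarithmic scale keeps the diagonal constants small, but it produces gradients of size $\sqrt N e^{O(1/\eta)}$. We therefore switch this term on for only one episode at a time. The switches are auxiliary variables $w_j$, which must travel a distance of order $N$. This is long enough for the switching to add almost no curvature, and short enough to cost no more objective value than the episode itself.

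Fix $C^\infty$ functions $\psi,\chi,\varphi:\R\to[0,+\infty)$ such that
\begin{itemize}[nosep]
\item $\psi$ is nondecreasing, $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,+\infty)$;
\item $-1\le\chi'\le0$, $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[3,+\infty)$;
\item $\varphi'$ is nonnegative, has compact support, and equals $6$ on $[-1,7]$.
\end{itemize}
Let $a\ge2$, $B\ge1$ and $D\ge1$ be absolute constants, chosen below, and put $r:=B\sqrt N$ and $R:=DN$.

The first block is $x=(x_1,\dots,x_J)$. The second block is $(y,w)=(y_1,\dots,y_J,w_1,\dots,w_{J-1})$. All these \emph{pieces} lie in $\R^{\bar d}$, with $\bar d>2N$ large. We write $z_j=(x_j,y_j)$ and $z=(x,y,w)$. Independently for each $j$, draw a uniformly random orthonormal family $u_{j,1},\dots,u_{j,2N}$ in $\R^{\bar d}$ and, for $j<J$, an independent uniformly random unit vector $v_j$. These are the \emph{hidden vectors}. Set
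\[
\xi_{j,i}=\langle u_{j,i},x_j\rangle,\qquad\zeta_{j,i}=\langle u_{j,i},y_j\rangle,\qquad s_j=\langle v_j,w_j\rangle,\qquad\bar\xi_j=\frac1N\sum_{i=N+1}^{2N}\xi_{j,i}.
\]
We need two cutoffs and an odd potential,
\[
b(p)=\chi\Big(\frac{\|p\|^2}{r^2}\Big),\qquad\tilde b(p)=\chi\Big(\frac{\|p\|^2}{B^2R^2}\Big),\qquad V(s)=6\int_0^s\psi(t^2/N)\,dt.
\]
The bilinear term with its logarithmic cutoff is
\[
h(x_j,y_j)=\langle x_j,y_j\rangle\,\omega(q),\qquad q=\alpha_1\|x_j\|^2+\alpha_2\|y_j\|^2,\qquad\omega(q)=\chi\big(\eta\ln(q/r^2)\big),
\]
with $\omega(0)=1$. The gates are
\[
\gamma_j(w)=\psi(\tau_{j-1})\,\chi\Big(16\sum_{i=j}^{J-1}\tau_i^2\Big),\qquad\tau_0=1,\qquad\tau_i=\psi\Big(\frac{\|w_i\|^2}{16R^2}\Big)\quad(1\le i<J).
\]
Finally, define $\cL^\circ=f^\circ+g^\circ+H$ by
\begin{align}
f^\circ(x)&=\frac a2\|x\|^2-b(x_1)\varphi(\xi_{1,1})-\sum_{j=1}^J\ \sum_{\substack{2\le i\le2N\\ i\text{ even}}}b(x_j)\psi(\xi_{j,i-1})\varphi(\xi_{j,i}),\label{eq:f0}\\
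g^\circ(y,w)&=\frac a2\|y\|^2+\frac{\|w\|^2}{2R}-\sum_{j=1}^J\ \sum_{\substack{2\le i\le2N\\ i\text{ odd}}}b(y_j)\psi(\zeta_{j,i-1})\varphi(\zeta_{j,i}),\label{eq:g0}\\
H(z)&=-(a-1)\sum_{j=1}^J\gamma_j(w)h(z_j)-\sum_{j=1}^{J-1}S_j,\label{eq:H0}
\end{align}
where
\begin{equation}\label{eq:S}
S_j=\tilde b(w_j)\Big[V(s_j)+\sqrt N\,b(x_j)\psi(\bar\xi_j)\varphi\Big(\frac{s_j}{\sqrt N}\Big)+\sqrt N\,b(x_{j+1})\psi\Big(\frac{s_j}{\sqrt N}\Big)\varphi\Big(\frac{\xi_{j+1,1}}{\sqrt N}\Big)\Big].
\end{equation}
The second term of $S_j$ sets $w_j$ in motion when episode $j$ ends. The first term keeps it moving, and the third starts episode $j+1$. For $J=1$ there is no variable $w$, and $\gamma_1\equiv1$.

\begin{lemma}\label{l:parts}
The following hold with a constant $C$ that depends only on $\psi$, $\chi$ and $\varphi$.
\begin{enumerate}[(i)]
\item Any sum of the nonquadratic terms of \eqref{eq:f0} or \eqref{eq:g0} belonging to one episode has absolute value at most $CN$, gradient norm at most $C\sqrt N$ and Hessian norm at most $C$.
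\item $|S_j|\le6\|w_j\|+C\sqrt N$, $\|\nabla S_j\|\le C$ and $\|\nabla^2S_j\|\le C/\sqrt N$.
\item The closed supports of $\gamma_1,\dots,\gamma_J$ are pairwise disjoint. Moreover, $0\le\gamma_j\le1$, $\|\nabla\gamma_j\|\le C/R$ and $\|\nabla^2\gamma_j\|\le C/R^2$.
\item $h(z_j)=\langle x_j,y_j\rangle$ if $\|z_j\|\le r$, and $h(z_j)=0$ if $\|z_j\|\ge r':=re^{3/\eta}$. Everywhere,
\[
\|\nabla^2_{xx}h\|\le C\alpha_1,\qquad\|\nabla^2_{yy}h\|\le C\alpha_2,\qquad\|\nabla^2_{xy}h\|\le C,
\]
\[
|h(z_j)|\le\tfrac12\|z_j\|^2,\qquad\|\nabla h(z_j)\|\le C\|z_j\|,\qquad|\langle\nabla h(z_j),z_j\rangle|\le\|z_j\|^2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The links act on disjoint pairs of orthonormal coordinates. Without the factor $b$, their sum obeys the three bounds, and so does $\varphi(\xi_{1,1})$. Since $r\ge\sqrt N$, we have $\|\nabla b\|\le C/\sqrt N$ and $\|\nabla^2b\|\le C/N$. Apply the product rule.

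(ii) We have $|V(s)|\le6|s|$, $0\le V'\le6$ and $|V''|\le C/\sqrt N$. The first and second derivatives of $\tilde b$ are bounded by $C/(BR)$ and $C/(BR)^2$, and $|V(s_j)|\le12BR$ on its support. This handles $\tilde bV$. Each of the other two terms is $\sqrt N$ times a product of four bounded functions whose gradients are at most $C/\sqrt N$ and whose Hessians are at most $C/N$. Here we use $\|\nabla\bar\xi_j\|=1/\sqrt N$.

(iii) On the support of $\gamma_j$ we have $\tau_{j-1}\ge\frac12$ and $\sum_{i\ge j}\tau_i^2\le\frac3{16}<\frac14$. These conditions cannot hold for two different indices. Each $\tau_i$ depends only on $w_i$, with gradient at most $C/R$ and Hessian at most $C/R^2$. On the support of $\gamma_j$, the function $\sum_{i\ge j}\tau_i^2$ therefore has gradient norm at most $2(\sum_{i\ge j}\tau_i^2)^{1/2}C/R\le C/R$. Its Hessian is block diagonal, with norm at most $C/R^2$. The chain rule gives the claim.

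(iv) Drop the index $j$. The first sentence follows from $e^{-2/\eta}\|z\|^2\le q\le\|z\|^2$. For $q>0$,
\[
|\omega'(q)|\le\frac\eta q,\qquad|\omega''(q)|\le\frac{C\eta}{q^2},\qquad\|x\|\|y\|\le\frac q{2\eta}.
\]
Direct differentiation gives
\begin{align*}
\nabla^2_{xx}h&=2\alpha_1\omega'\big(xy^\top+yx^\top+\langle x,y\rangle I\big)+4\alpha_1^2\langle x,y\rangle\omega''xx^\top,\\
\nabla^2_{xy}h&=\omega I+2\omega'\big(\alpha_1xx^\top+\alpha_2yy^\top\big)+4\eta^2\langle x,y\rangle\omega''xy^\top.
\end{align*}
Using $\alpha_1\|x\|^2\le q$, the first matrix has norm at most $(3+2C)\alpha_1$. The second has norm at most $1+2\eta+C\eta$. The bound on $\nabla^2_{yy}h$ is symmetric, and the bound on $\nabla h$ follows from $\nabla h(0)=0$. Finally, $0\le\omega\le1$ and
$\langle\nabla h(z),z\rangle=2\langle x,y\rangle(\omega+q\omega')$,
where $\omega+q\omega'\in[-1,1]$ because $-1\le q\omega'\le0$.
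\end{proof}

We now fix $a:=C+2$, with $C$ as in Lemma~\ref{l:parts}. Then $f^\circ$ and $g^\circ$ are strongly convex with $2a$-Lipschitz gradients. This remains true if any of their nonquadratic terms are deleted.

The next lemma shows that an approximate stationary point must have completed the last episode.

\begin{lemma}\label{l:stationary}
The absolute constants $B$ and $D$ can be chosen so that
\[
\|\nabla\cL^\circ(z)\|\le1\quad\Longrightarrow\quad\|x_J\|\le r\ \text{ and }\ \xi_{J,2N}\ge1.
\]
\end{lemma}
\begin{proof}
Let $\|\nabla\cL^\circ(z)\|\le1$. The constants $C_1,C_2$ below do not depend on $B$ or $D$.

\emph{Step 1: the cutoffs are inactive.} By Lemma~\ref{l:parts}, for each $j$,
\[
\|z_j\|\ge\langle\nabla_{z_j}\cL^\circ(z),z_j\rangle\ge a\|z_j\|^2-(a-1)\|z_j\|^2-4C\sqrt N\|z_j\|.
\]
Hence $\|z_j\|\le C_1\sqrt N$ with $C_1=1+4C$. At most one gate has a nonzero gradient at $w$, so
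\begin{equation}\label{eq:force}
\Big\|(a-1)\sum_jh(z_j)\nabla\gamma_j(w)\Big\|\le\frac{aCC_1^2N}{R}\le1
\end{equation}
once we set $D:=\max\{1,aCC_1^2\}$. The bound on $\nabla_{w_j}\cL^\circ$ now gives $\|w_j\|/R\le C_2:=2+C$. Set $B:=1+\max\{C_1,C_2\}$. Then, near $z$, all factors $b$ and $\tilde b$ equal one and $h(z_j)=\langle x_j,y_j\rangle$. Also $\|x_J\|\le r$.

\emph{Step 2: one gate is fully open.} For $1\le j<J$, \eqref{eq:force} gives
\begin{equation}\label{eq:w}
\Big\|\frac{w_j}R-\pi_jv_j\Big\|\le2,\qquad\pi_j:=V'(s_j)+\psi(\bar\xi_j)\varphi'\Big(\frac{s_j}{\sqrt N}\Big)+\psi'\Big(\frac{s_j}{\sqrt N}\Big)\varphi\Big(\frac{\xi_{j+1,1}}{\sqrt N}\Big).
\end{equation}
All three summands of $\pi_j$ are nonnegative. Call $j$ \emph{active} if $|s_j|\ge\sqrt N$ or $\bar\xi_j\ge1$.

If $|s_j|\ge\sqrt N$, the first summand is $6$. If $|s_j|<\sqrt N$ and $\bar\xi_j\ge1$, the second summand is $6$. So for active $j$, \eqref{eq:w} gives $s_j\ge4R$, whence $\tau_j=1$ and $\psi(s_j/\sqrt N)=1$. For inactive $j$, the component of $w_j$ orthogonal to $v_j$ has norm at most $2R$. Then $\|w_j\|^2\le N+4R^2\le5R^2$, and $\tau_j=0$.

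Declare $0$ active, and let $j-1$ be the largest active index in $\{0,\dots,J-1\}$. Then $\gamma_j(w)=1$.

\emph{Step 3: episode $j$ is complete.} Write $\xi_i=\xi_{j,i}$ and $\zeta_i=\zeta_{j,i}$. Differentiate $\cL^\circ$ along $u_{j,i}$ in the pieces $x_j$ and $y_j$. This gives
\[
a\xi_i-(a-1)\zeta_i=P_i+\delta_i,\qquad a\zeta_i-(a-1)\xi_i=P_i'+\delta_i',\qquad|\delta_i|,|\delta_i'|\le1.
\]
Here $P_i$ and $P_i'$ collect the derivatives of the subtracted terms that contain hidden vectors. Each of these derivatives is nonnegative, since $\psi$ and $\varphi$ are nonnegative and nondecreasing. Solving the system shows that $\xi_i$ and $\zeta_i$ are convex combinations of $P_i+\delta_i$ and $P_i'+\delta_i'$, with weights $\frac a{2a-1}$ and $\frac{a-1}{2a-1}$. Both weights are at least $\frac13$, so
\begin{equation}\label{eq:two}
\tfrac13(P_i+P_i')-1\le\xi_i,\zeta_i\le P_i+P_i'+1.
\end{equation}
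We prove by induction that $P_i+P_i'\ge6$, which implies $\xi_i,\zeta_i\ge1$. If $\xi_i>7$ or $\zeta_i>7$, this follows from \eqref{eq:two}. Otherwise $\xi_i,\zeta_i\in[-1,7]$, so $\varphi'$ equals $6$ at $\xi_i$, $\zeta_i$ and $\xi_i/\sqrt N$. For $i=1$, the term $\varphi(\xi_{1,1})$ if $j=1$, or the third term of $S_{j-1}$ if $j>1$, contributes $6$ to $P_1$. For $i\ge2$, we have $\psi(\xi_{i-1})=\psi(\zeta_{i-1})=1$ by induction. The link from $i-1$ to $i$ then contributes $6$ to $P_i$ or to $P_i'$.

Thus $\xi_i\ge1$ for all $i\le2N$, and $\bar\xi_j\ge1$. If $j<J$, then $j$ is active, contrary to the choice of $j-1$. Hence $j=J$.
\end{proof}

With $a$, $B$ and $D$ fixed, we pass to Lipschitz functions. For a number $M$ specified below, put
\[
f:=(f^\circ)^M,\qquad g:=(g^\circ)^M,\qquad\cL:=f+g+H.
\]

\begin{lemma}\label{l:regular}
Suppose that \eqref{eq:NJ} holds. There are an absolute constant $C_0\ge1$ and a number $M$, independent of the hidden vectors and of $\bar d$, such that:
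\begin{enumerate}[(i)]
\item $f$ and $g$ are convex with $C_0$-Lipschitz gradients;
\item $H$ has diagonal constants $C_0\alpha_1$ and $C_0\alpha_2$ and cross constant $C_0$ for the blocks $x$ and $(y,w)$;
\item $f$, $g$ and $H$ are Lipschitz with constant $C_0(\sqrt Ne^{3/\eta}+\sqrt J)$;
\item $\cL(0)-\inf\cL\le C_0NJ$;
\item $\|\nabla\cL(z)\|\le1$ implies $\|x_J\|\le r$ and $\xi_{J,2N}\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
All implied constants in this proof are absolute. Part (i) follows from Lemma~\ref{l:env}(i).

For $J=1$ we have $H=-(a-1)h$, so (ii) follows from Lemma~\ref{l:parts}(iv), and $\|\nabla H\|=O(r')$. Let $J\ge2$. By \eqref{eq:NJ},
\[
\frac1{\sqrt N}\le\frac{e^{3/\eta}}{\sqrt N}\le e^{-2/\eta}\le\min\{\alpha_1,\alpha_2\},\qquad\text{so}\qquad\frac{r'}R=O(\min\{\alpha_1,\alpha_2\}).
\]
Terms $S_j$ whose indices have the same parity involve disjoint pieces. Hence $\sum_jS_j$ has gradient $O(\sqrt J)$ and Hessian $O(1/\sqrt N)$. Near any point, at most one product $\gamma_jh$ is nonzero. By Lemma~\ref{l:parts}(iii)--(iv), the blocks of its Hessian have the following orders:
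\[
xx:\ \alpha_1,\qquad yy:\ \alpha_2,\qquad xy:\ 1,\qquad xw\text{ and }yw:\ \frac{r'}R,\qquad ww:\ \Big(\frac{r'}R\Big)^2.
\]
This proves (ii). The gradient of $\gamma_jh$ is $O(r'+r'^2/R)=O(r')$.

In both cases, $\|\nabla H\|\le M_0$ for a nonrandom $M_0=O(\sqrt Ne^{3/\eta}+\sqrt J)$. Take $M:=M_0+2$. Then (iii) holds.

For (iv), note that $\cL(0)\le\cL^\circ(0)\le0$. Since $H$ is $M$-Lipschitz, the definition of the envelopes gives $\inf\cL\ge\inf\cL^\circ$. By Lemma~\ref{l:parts},
\[
\cL^\circ(z)\ge\sum_{j=1}^J\Big(\frac12\|z_j\|^2-2CN\Big)+\sum_{j=1}^{J-1}\Big(\frac{\|w_j\|^2}{2R}-6\|w_j\|-C\sqrt N\Big)\ge-(3C+18D)NJ.
\]

For (v), $\|\nabla\cL(z)\|\le1$ forces $\|\nabla f\|,\|\nabla g\|\le M_0+1<M$ at $z$. By Lemma~\ref{l:env}(i), $\nabla\cL(z)=\nabla\cL^\circ(z)$, and Lemma~\ref{l:stationary} applies.
\end{proof}

\subsection{The number of oracle calls}

\begin{lemma}\label{l:hide}
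Suppose that \eqref{eq:NJ} holds and that $\bar d$ is sufficiently large. Every randomized algorithm making at most $NJ/2$ calls to $f$, $g$ and $H$ returns a point with $\|\nabla\cL(z)\|\le1$ with probability at most $1/4$. The probability is over the seed and the hidden vectors.
\end{lemma}
\begin{proof}
Arrange the hidden vectors in $(N+1)J$ consecutive \emph{levels}. Episode $j$ contributes the levels
\[
\{u_{j,1}\},\ \dots,\ \{u_{j,N}\},\ \{u_{j,N+1},\dots,u_{j,2N},v_j\},
\]
with $v_J$ omitted. Regard the three summands of $S_j$ as separate terms. Each term in \eqref{eq:f0}--\eqref{eq:S} that contains hidden vectors involves either one level or two consecutive levels.

Exactly one term joins each pair of consecutive levels. Within an episode these terms belong alternately to $f^\circ$ and $g^\circ$, and between episodes they belong to $H$. Hence, for each $\Phi\in\{f^\circ,g^\circ,H\}$ and each integer $t\ge1$, there is $k\in\{2t-1,2t\}$ such that no term of $\Phi$ joins levels $k$ and $k+1$. Call such a $k$ a \emph{cut} of $\Phi$. Let $\Phi_k$ be obtained from $\Phi$ by deleting all terms that involve a level above $k$.

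Call a point \emph{$k$-blind} if the following holds for every hidden vector $u$ of level above $k$ and every piece $p$ of the point to which $u$ is applied:
\begin{equation}\label{eq:blind}
\|p\|>2BR\qquad\text{or}\qquad|\langle u,p\rangle|<\tfrac12.
\end{equation}
If $k$ is a cut of $\Phi$, then every deleted term involves only levels above $k$. It contains one of the factors
\[
b(x_j)\psi(\xi_{j,i-1}),\quad b(y_j)\psi(\zeta_{j,i-1}),\quad b(x_j)\psi(\bar\xi_j),\quad\tilde b(w_j)V(s_j),\quad\tilde b(w_j)\psi(s_j/\sqrt N),
\]
and this factor vanishes near a $k$-blind point. Therefore
\begin{equation}\label{eq:local}
\Phi=\Phi_k\ \text{ near every $k$-blind point, if $k$ is a cut of $\Phi$.}
\end{equation}

We may assume that the algorithm makes exactly $Q=\lfloor NJ/2\rfloor$ calls and is defined on all sequences of answers. Consider the following simulated run. At call $t$, let $\Phi$ be $f^\circ$, $g^\circ$ or $H$ according to the function queried, and let $k_t$ be its smallest cut in $\{2t-1,2t\}$. Answer the call using $(f^\circ_{k_t})^M$, $(g^\circ_{k_t})^M$ or $H_{k_t}$, respectively.

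Attach a \emph{witness} to each call. For $H$ it is the query point. For $f$ or $g$ it is the point $p(\cdot)$ of Lemma~\ref{l:env}, formed with the truncated function at the returned proximal point. If the witness is $k_t$-blind, then \eqref{eq:local} and Lemma~\ref{l:env}(ii) show that the simulated answer is the true answer.

By induction, the $t$th simulated query and $k_t$ are determined by the seed and the levels up to $2t-2$. Given these, the witness and the answer are determined by the levels up to $k_t$. The simulated output is determined by the seed and the levels up to $2Q$.

Given the seed and the levels up to $k$, each hidden vector $u$ of a higher level is uniform on the unit sphere of a subspace of dimension at least $\bar d-2N$. For a piece $p$ determined by this information, Markov's inequality shows that \eqref{eq:blind} fails with probability at most $16B^2R^2/(\bar d-2N)$. There are at most $5NJ$ pairs $(u,p)$ per point. So, except with probability at most
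\[
\frac{80(Q+1)NJB^2R^2}{\bar d-2N},
\]
each witness is $k_t$-blind and the simulated output is $2Q$-blind. This probability is at most $1/4$ for large $\bar d$.

Outside the exceptional event, the true run coincides with the simulated one. The vector $u_{J,2N}$ has level $(N+1)J>2Q$, so the output has $\|x_J\|>2BR>r$ or $|\xi_{J,2N}|<\frac12$. By Lemma~\ref{l:regular}(v), $\|\nabla\cL(z)\|>1$.
\end{proof}

\begin{theorem}\label{t:main}
There are absolute constants $c_0,c,C>0$ with the following property. Let $A=I$, $\lambda\ge0$, $L_{12}\in[0,+\infty]$ and $L_H\in(0,+\infty]$, and suppose that
\[
0\le\rho\le L,\qquad0<\eps^2\le c_0L\Delta,\qquad L\Delta\le L_H^2.
\]
Then, with $L$ and $K$ as in \eqref{eq:K},
\[
c\,\frac{(L+K)\Delta}{\eps^2}\le\cN(\eps)\le C\,\frac{(L+K)\Delta}{\eps^2}.
\]
In particular, $\cN(\eps)=+\infty$ if $K=+\infty$. The upper bound is attained by the deterministic Algorithm~\ref{alg}. The lower bound holds already for problems in which $f$ and $g$ are real-valued, convex, differentiable and $L_H$-Lipschitz.
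\end{theorem}
\begin{proof}
Take $c_0\le1$. In Theorem~\ref{t:upper}(i) we have $\kappa=1$ and $L\le c_1\le2L$. Also
$1+\log_2(\bar c/c_1)\le2\bar c/c_1\le2\bar c\Delta/\eps^2$.
This gives the upper bound.

For the lower bound we may assume $K<+\infty$, since the case $K=+\infty$ follows by imposing arbitrarily large finite values of $L_{12}$. For $\beta,\delta>0$, we rescale a function $F$ to
\[
\hat F(z):=\frac{\delta^2}\beta F\Big(\frac{\beta z}\delta\Big).
\]
This multiplies values by $\delta^2/\beta$, gradients by $\delta$, and Lipschitz constants of gradients by $\beta$. A call to $\hat F$ is equivalent to a call to $F$. By averaging, the probability bound of Lemma~\ref{l:hide} holds, for each algorithm, on some fixed choice of the hidden vectors.

\emph{Case 1: $K\ge20L$.} Set
\[
\alpha_1=\frac{20L_{11}}K,\qquad\alpha_2=\frac{20L_{22}}K,\qquad\beta=\frac K{20C_0},\qquad\delta=2\eps,\qquad T=\frac{K\Delta}{80C_0^2\eps^2}.
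\]
Then $\alpha_1,\alpha_2\le1$ and $\eta=20\ell/K$. If $c_0$ is small, then $T\ge1$. Let $N_0=\lceil e^{10/\eta}\rceil$ and choose
\[
(N,J)=\begin{cases}(\lfloor T\rfloor,\,1)&\text{if }T<N_0,\\ (N_0,\,\lfloor T/N_0\rfloor)&\text{otherwise.}\end{cases}
\]
Condition \eqref{eq:NJ} holds, $N\le2e^{10/\eta}$, and $T/2\le NJ\le T$.

By Lemma~\ref{l:regular}, the rescaled problem has diagonal constants $L_{11}$ and $L_{22}$, cross constant $K/20\le L_{12}$, and initial gap at most $\delta^2C_0T/\beta=\Delta$. We check the Lipschitz constants when $\Lambda:=L_H/\eps$ is finite. The definition of $K$ gives $1/\eta\le\frac1{20}\ln(2+\Lambda)$, so
\[
\sqrt Ne^{3/\eta}\le\sqrt2\,e^{8/\eta}\le\sqrt2\,(2+\Lambda)^{2/5}.
\]
If $J\ge2$, then
\[
J\le Te^{-10/\eta}\le\frac{T\eta}{10}=\frac{\ell\Delta}{40C_0^2\eps^2}\le\frac{\Lambda^2}{80C_0^2},
\]
where we used $2\ell\Delta\le L\Delta\le L_H^2$. Hence $\hat f$, $\hat g$ and $\hat H$ are Lipschitz with constant at most
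\[
\eps\Big(2\sqrt2\,C_0(2+\Lambda)^{2/5}+2C_0+\frac\Lambda4\Big)\le\eps\Lambda=L_H.
\]
The inequality holds for small $c_0$, because $\Lambda^2\ge1/c_0$. The rescaled problem thus belongs to the class.

The gradient of $\hat f$ is Lipschitz with constant $K/20\le1/\lambda$. By Lemma~\ref{l:measure}, an $(\eps,\lambda)$-stationary point has $\|\nabla\hat\cL\|\le2\eps=\delta$. Lemma~\ref{l:hide} therefore gives $\cN(\eps)>NJ/2\ge T/4$, which is at least a constant multiple of $(L+K)\Delta/\eps^2$.

\emph{Case 2: $K<20L$.} Let $F$ be the whole objective of Lemma~\ref{l:regular} for
\[
\alpha_1=\alpha_2=1,\qquad J=1,\qquad N=\Big\lfloor\frac{L\Delta}{(64C_0\eps)^2}\Big\rfloor.
\]
For small $c_0$ we have $N\ge1$. The function $F$ is $64C_0\sqrt N$-Lipschitz and has a $3C_0$-Lipschitz gradient. Rescale it with $\beta=L/(6C_0)$ and $\delta=\eps$. Then $\hat F$ is $L_H$-Lipschitz, its gradient is $L/2$-Lipschitz, and $\hat F(0)-\inf\hat F\le\Delta$.

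Use $\hat F$ as the coupling function, depending only on the block with the larger diagonal constant, and take both proximable terms to be zero. This problem belongs to the class, and $\cR_\lambda=\|\nabla\hat F\|$ for every $\lambda$. One call to $\hat F$ can be answered by three calls in Lemma~\ref{l:hide}. Hence $\cN(\eps)>N/6$. Since $L+K<21L$, this is the required bound.
\end{proof}

\begin{remark}\label{r:log}
Fix $L_{11}$, $L_{22}$, $\Delta$, $\rho\le L$ and $L_H<+\infty$, and let $\lambda=0$. As $\eps\to0$, the complexity is $\Theta(\eps^{-2})$ for each finite $L_{12}$ and $\Theta(\eps^{-2}\ln(1/\eps))$ for $L_{12}=+\infty$. These orders do not require $L\Delta\le L_H^2$, since one may replace $\Delta$ by $\min\{\Delta,L_H^2/L\}$ in the lower bound. The episodes are what produce $\ln(1/\eps)$. With $J=1$ throughout, Lemma~\ref{l:regular}(iii) would force $K=O(\ell\ln(2+L_H^2/(\ell\Delta)))$, which does not grow as $\eps\to0$.
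\end{remark}

\begin{remark}\label{r:theta}
Let $L_{12}=L_H=+\infty$, $\rho\le L$ and $\lambda=k^{-\theta}$ with $\theta\in(0,1)$. By Theorem~\ref{t:main}, the smallest value of $\cR_\lambda$ that can be guaranteed with $k$ calls has order
\[
\sqrt{(L+k^\theta)\Delta/k}\asymp k^{-(1-\theta)/2}\qquad(k\to\infty).
\]
This is the exponent that \cite[Lemma 4.2]{LZ} gives for the smoothed problem, with constants depending on $L_{12}$. Each hard instance has a finite cross constant and a Lipschitz $g$, so it satisfies the assumptions of \cite{LZ}. Thus, for $\lambda\asymp k^{-1/3}$, the complexity $\eps^{-3}$ is optimal among bounds that depend only on $L_{11}$, $L_{22}$, $\rho$ and $\Delta$. As soon as $L_{12}$ or $\lambda>0$ is fixed, the optimal exponent is $2$.
\end{remark}

\section{Conclusion}

For $A=I$ and in the parameter range of Theorem~\ref{t:main}, the oracle complexity of \eqref{eq:P} is now known up to absolute constants. With a gradient mapping of fixed parameter in one block, the cross-Lipschitz condition can be dropped without changing the order $\eps^{-2}$. With the subdifferential in both blocks, dropping it costs exactly a factor $\ln(1/\eps)$ when $H$ is Lipschitz, and leaves no uniform bound when $H$ is unrestricted.

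Our lower bound counts the calls to $f$, $g$ and $H$ together, and its instances depend on $\eps$. We do not know whether the logarithm persists when $f$ and $g$ are known and only gradients of $H$ are counted, or whether it is needed in Theorem~\ref{t:upper}(ii) for a single fixed problem.

\begin{thebibliography}{99}

\bibitem{AC} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth, Lower bounds for non-convex stochastic optimization, \emph{Math. Program.} 199 (2023), 165--214.

\bibitem{BC} H. H. Bauschke, P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{Be15} A. Beck, On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes, \emph{SIAM J. Optim.} 25 (2015), 185--209.

\bibitem{Be17} A. Beck, \emph{First-Order Methods in Optimization}, SIAM, 2017.

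\bibitem{BW} A. B\"ohm, S. J. Wright, Variable smoothing for weakly convex composite functions, \emph{J. Optim. Theory Appl.} 188 (2021), 628--649.

\bibitem{BST} J. Bolte, S. Sabach, M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, \emph{Math. Program.} 146 (2014), 459--494.

\bibitem{CD} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, \emph{Math. Program.} 184 (2020), 71--120.

\bibitem{DO} J. Diakonikolas, L. Orecchia, Alternating randomized block coordinate descent, in \emph{Proc. ICML}, 2018.

\bibitem{HMT} H. Hamaguchi, N. Marumo, A. Takeda, The $\Omega(\eps^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness, arXiv:2612.32206, 2026.

\bibitem{JL} B. Jiang, T. Lin, S. Ma, S. Zhang, Structured nonconvex and nonsmooth optimization: algorithms and iteration complexity analysis, \emph{Comput. Optim. Appl.} 72 (2019), 115--157.

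\bibitem{Kr} S. G. Krantz, Lipschitz spaces, smoothness of functions, and approximation theory, \emph{Expo. Math.} 1 (1983), 193--260.

\bibitem{LT} H. Li, Y. Tian, J. Zhang, A. Jadbabaie, Complexity lower bounds for nonconvex-strongly-concave min-max optimization, in \emph{Proc. NeurIPS}, 2021.

\bibitem{LLX} W. Liu, Q. Lin, Y. Xu, Lower complexity bounds of first-order methods for affinely constrained composite non-convex problems, arXiv:2502.17770, 2025.

\bibitem{LZ} X.-J. Long, K. Zeng, G.-X. Li, M. N. Dao, Z.-Y. Peng, Variable smoothing alternating proximal gradient algorithm for coupled composite optimization, arXiv:2510.27156, 2025.

\bibitem{PS} T. Pock, S. Sabach, Inertial proximal alternating linearized minimization (iPALM) for nonconvex and nonsmooth problems, \emph{SIAM J. Imaging Sci.} 9 (2016), 1756--1787.

\bibitem{SH} H. Sun, M. Hong, Distributed non-convex first-order optimization and information processing: lower complexity bounds and rate optimal algorithms, \emph{IEEE Trans. Signal Process.} 67 (2019), 5912--5928.

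\bibitem{WS} B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, in \emph{Proc. NIPS}, 2016.

\bibitem{ZC} Z. Zhu, F. Chen, J. Zhang, Z. Wen, On the optimal lower and upper complexity bounds for a class of composite optimization problems, arXiv:2308.06470, 2023.

\bibitem{Zy} A. Zygmund, Smooth functions, \emph{Duke Math. J.} 12 (1945), 47--76.

\end{thebibliography}

\end{document}
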